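# ROTATING TRANSFERS AND SPONTANEOUS COLLUSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Banchio and Mantegazza (2022) show that $\varepsilon$-greedy Q-learners can collude on dominated actions, and that a designer can stop them by disclosing counterfactual outcomes. We ask whether the designer must disclose anything. The answer is no: it suffices that the agents take turns paying one another lump sums on a fixed calendar. The payments depend on nobody's action, balance in every period, and cancel over every round. We prove that they make unmodified Q-learners revise one at a time, toward better replies. The algorithms then learn their dominant strategies in dominant-strategy games, and a pure equilibrium in generic potential games, from any initialization and with any number of players and actions. With a small learning rate $\alpha$ this takes $O(1/\alpha)$ periods, and running balances are $O(\log(1/\alpha))$. With decaying learning rates, a single calendar gives almost sure convergence in all these games.

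**Keywords:** Q-learning, Collusion, Mechanism Design

**JEL Classification Codes:** C73, D47, D83, L40

## 1 Introduction

Learning algorithms can sustain collusive outcomes without monitoring or punishing each other. Banchio and Mantegazza (2022), henceforth BM, trace this to *spontaneous coupling*. A Q-learner updates its preferred action faster than the others, so two learners can abandon cooperation together and return to it together. Even a strategy-proof mechanism may then fail to elicit the truth.

BM's remedy is information. If the designer reveals what each report would have obtained, and the algorithms use this to update all their estimates, coupling disappears. Their Theorem 5 identifies the most private such disclosure: each agent's menu. A menu still reveals something about rivals' reports, and it helps only an algorithm built to read it.

We ask whether a mechanism can be made learning-robust with no disclosure, no change in incentives, and no change in the algorithms. These requirements seem to leave only lump-sum transfers, which a rational player ignores.

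We show that lump sums are enough. In a *rotation*, each agent in turn pays the others a fixed amount per period, and the payment is gradually reversed at the end of her turn. Three times the range of stage payoffs suffices whenever exploration rates are below one half. There are three main results.

1. In every finite game, a rotation turns simultaneous Q-learning into sequential better-reply dynamics (Theorem 1).
2. In dominant-strategy games, and in generic games without improvement cycles, the algorithms reach equilibrium in time $O(1/\alpha)$. This is the order of time a single learner needs in a fixed environment (Theorem 2).
3. With decaying learning rates, one calendar works almost surely for all these games. The designer needs only the number of agents and bounds on payoffs and exploration (Theorem 3).

These theorems concern the stochastic algorithm itself. They assume no symmetry and hold exploration fixed. The staggering matters: in BM's symmetric fluid model, no continuous transfer common to both players breaks collusion (Proposition 1).

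### 1.1 Intuition

A Q-learner compares its rewards with an aspiration level, $v=(1-\gamma)\max_aQ_a$. When rewards are well above $v$, the leading estimate rises fastest and the learner keeps its action. When they are well below $v$, the leading estimate falls fastest, meets other estimates, and the learner alternates among the tied actions. Coupling arises when Alice and Bob both alternate, because each credits her own action with the effect of the other's.

Now let Alice pay Bob. Bob's rewards are high, so he holds still, and Alice faces a fixed opponent. As her payment fades, the first of her tied actions to earn more than $v$ is the best one, and it takes the lead. Then the roles change. The uneven learning rates that cause coupling are also what lets the rotation work.

### 1.2 Literature Review

Counterfactual updating restores competition in the simulations of Asker, Fershtman and Pakes (2022) and Banchio and Skrzypacz (2022). BM prove that it eliminates dominated actions in a fluid limit, for a class of algorithms wider than ours. Our learners observe only their own rewards.

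The closest idea is due to Conjeaud, Abel and Kalogeratos (2026). They find numerically that stateless collusion disappears when prices are updated on independent clocks, and they explain this by the loss of simultaneous switching. They also note that repeated auctions are synchronous by nature. Here everyone acts and updates in every period, and turn-taking is derived as a theorem.

Dolgopolov (2024) and Xu and Zhao (2026) show that competition is stochastically stable as exploration vanishes, in the Prisoner's Dilemma and in Bertrand-style games. The latter report very long convergence times. Leslie and Collins (2005), Marden et al. (2009) and Arslan and Yüksel (2017) obtain convergence in potential or weakly acyclic games by redesigning the learning rule. Monderer and Tennenholtz (2004) and Zhang et al. (2023) steer players with payments that depend on their actions. We know of no earlier convergence theorem based on action-independent payments.

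Three older ideas inform the construction. One is aspiration learning (Karandikar et al., 1998), whose resemblance to Q-learning BM point out. Another is that a constant reward shift acts like optimism or pessimism (Sun et al., 2022). The third is the use of a zero-mean *dither* to stabilize a nonlinear system (Zames and Shneydor, 1976).

## 2 Model

### 2.1 Learning Algorithms in Games

There are $N\ge2$ agents with finite action sets $A_i$ and expected payoffs $r^i$. The realized payoff $R^i(k)$ in period $k$ lies in $[0,1]$. Given the past and the current profile $a(k)$, its mean is $r^i(a(k))$. Agent $i$ also receives a transfer $\varphi^i(k)$, and updates only the action she played:

$$Q^i_a(k+1)=Q^i_a(k)+\alpha_i\mathbf 1\{a^i(k)=a\}\Big[R^i(k)+\varphi^i(k)+\gamma_i\max_bQ^i_b(k)-Q^i_a(k)\Big].\tag{1}$$

Her *greedy action* $G^i(k)$ maximizes $Q^i(k)$, with ties broken arbitrarily. She plays it with probability $1-\varepsilon_i$ and otherwise draws an action uniformly. These draws are independent of each other and of the past. The parameters satisfy $\alpha_i\in(0,1]$, $\gamma_i\in[0,1)$ and $\varepsilon_i\in(0,1)$. Initial entries are arbitrary, and $B$ denotes a bound on their absolute values. An agent with a single action is allowed and needs no algorithm.

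Let $u^i(a,b^{-i})$ be the expected payoff of action $a$ when the opponents explore around greedy actions $b^{-i}$. An *equilibrium* means a strict pure Nash equilibrium of $u$. If no agent is ever indifferent between two actions in $r$ and exploration is small, then $u$ and $r$ have the same better replies and the same equilibria.

We consider two classes of games.

**Assumption DS (Dominant strategies).** Each agent has an action $d^i$ such that, for every other action $a$, we have $r^i(d^i,\cdot)\ge r^i(a,\cdot)$ with strict inequality somewhere.

Exploration has full support, so $d^i$ is then strictly dominant in $u$, and $d$ is the only equilibrium.

**Assumption FI (Finite improvement).** In $u$, no agent is ever indifferent between two of her actions, and there is no cycle of unilateral improvements.

This covers generic potential games (Monderer and Shapley, 1996).

### 2.2 Rotations

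**Definition 1.** The *rotation* $(K,L,\ell)$ divides time into *turns* of $L+\ell$ periods, assigned cyclically to the agents. In the $j$th period of her turn, an agent pays each other agent

$$x_j=\begin{cases}K,&1\le j\le L\quad\text{(the plateau)},\\[2pt] K\big(1-2(j-L)/\ell\big),&L<j\le L+\ell\quad\text{(the ramp)}.\end{cases}$$

Transfers sum to zero across agents in each period. Each agent's transfers sum to zero over any $\Lambda=N(L+\ell)$ consecutive periods, which we call a *cycle*. Her cumulative transfer never exceeds $(N-1)K(L+\ell)$ in absolute value.

Throughout, we fix $K$ with

$$K>1+\frac1{1-\varepsilon_i}\quad\text{for all }i.\tag{2}$$

Ramps must be long enough to average out noise, and turns must be short relative to learning. For a small constant $\eta$ we require

$$1/\ell\le\eta,\qquad \ell/L\le\eta,\qquad \alpha_iL\le\eta\ \text{ for all }i.\tag{3}$$

Write $\underline\alpha=\min_i\alpha_i$. If a turn starts at date $k_0$, its *window* is the interval of dates $[k_0+\ell,\,k_0+L+2\ell]$, and the payer is the window's *owner*. Consecutive windows share an endpoint. The greedy profile at such an endpoint is the *standing profile*.

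## 3 Transfers in the Prisoner's Dilemma

In BM's contribution game, with $1<g<2$, mutual cooperation pays $2g$ and mutual defection pays $2$. A lone defector earns $2+g$ and a lone cooperator earns $g$. BM study the two-dimensional fluid limit of identical learners with identical initial tables. They find a cooperative pseudo-steady state when $\varepsilon<\underline\varepsilon(g)=1-\sqrt{(2-g)/g}$.

In that model, treating the players alike is of no use.

**Proposition 1.** *Let $\varepsilon<\underline\varepsilon(g)$, and add the same continuous transfer $\varphi(t)$, of any size, to both players' rewards. Along every Filippov solution of the symmetric fluid system with $Q_C(0)>Q_D(0)$, we have $Q_C(t)\ge Q_D(t)$ for all $t$. The local time of cooperation exceeds $1/2$ at almost every $t$.*

By contrast, the game satisfies DS and has payoff range $2$. Theorem 2 therefore applies for all $\varepsilon<1/2$ when Alice and Bob take turns paying each other six dollars per period. With small learning rates, both learn to defect.

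## 4 General Games

### 4.1 Theoretical Results

The constants below depend on the game, $K$, $B$ and $(\gamma_i,\varepsilon_i)_i$. They do not depend on the learning rates, $L$ or $\ell$.

**Theorem 1.** *For every game there are $\eta,T,c_1,c_2>0$ such that the following holds under (3). For every horizon $H\ge1$, with probability at least $1-c_1He^{-c_2\ell}$, in every window contained in $[T/\underline\alpha,H]$:*

1. *no agent other than the owner changes her greedy action;*
2. *the owner's final greedy action is at least as good in $u$ as her initial one.*

**Theorem 2.** *Suppose DS or FI holds. There are $\eta,T,c_1,c_2>0$ such that, under (3):*

1. *for every $H\ge1$, with probability at least $1-c_1He^{-c_2\ell}$, the greedy profile is one fixed equilibrium throughout $[T/\underline\alpha,H]$;*
2. *almost surely, the dates at which the greedy profile is not an equilibrium have upper density at most $c_1e^{-c_2\ell}/\underline\alpha$.*

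Take $\ell$ to be a large multiple of $\log(1/\underline\alpha)$, and $L=\lceil\ell/\eta\rceil$. The density in part 2 is then smaller than any prescribed power of $\underline\alpha$, while balances are $O(\log(1/\underline\alpha))$. Condition (3) asks only that $\max_i\alpha_i\cdot\log(1/\underline\alpha)$ be small, so learning rates may differ by orders of magnitude.

When learning rates decay, the designer need not know any of these constants. The *slowing rotation* runs in stages $m=1,2,\dots$, where stage $m$ consists of $2^m$ cycles of the rotation $(K,m^3,m^2)$. Balances at date $k$ are $O(\log^3k)$.

**Theorem 3.** *Suppose DS or FI holds, and $\alpha_i(k)=\bar\alpha_i(k+1)^{-\omega_i}$ with $\bar\alpha_i\in(0,1]$ and $\omega_i\in(0,1)$. Under the slowing rotation, from any initial tables, the greedy profile is almost surely equal to one fixed equilibrium from some date on.*

### 4.2 Sketch of the Proofs

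Outside an exponentially unlikely event, the noise is small and the argument is deterministic. Transfers average out, so aspirations settle near the payoff range (Lemma 1). Recipients then hold still (Lemma 2), and the payer picks the best of her tied actions (Lemma 3). This gives Theorem 1.

Two difficulties remain. First, a dominant action might be underestimated forever and never enter a tie. A Lyapunov function rules this out against arbitrary opponents (Lemma 4).

Second, a payer may stray from her standing action during her window. This disturbs the others' estimates and may make them stray in turn. We show that under (2) these disturbances die out (Lemma 5). Estimates then become accurate, so play can rest only at an equilibrium (Lemma 6). Appendix A gives the details.

## 5 Application: Price Fixing and Market Division

BM's two-price Bertrand game and their keyword game both satisfy DS. The random click values in the latter are allowed by (1). After rescaling payoffs, Theorems 2 and 3 remove price fixing from the first game and market splitting from the second.

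Next consider logit price competition, the stage game of Calvano et al. (2020), with any number of firms and any grid of prices above cost. Firm $i$ earns $m_iq_i/(q_0+\sum_jq_j)$, where its margin $m_i>0$ and demand weight $q_i>0$ depend only on its own price. The function

$$\frac{\prod_i m_iq_i}{q_0+\sum_jq_j}$$

rises with every unilateral improvement. So FI holds when the grid creates no indifference and exploration is small. A rotation then leads stateless Q-learners to Nash prices.

## 6 Application: Learning-Robust Mechanism Design

Consider BM's hybrid market. A strategy-proof mechanism with finitely many reports is run repeatedly, and types are fixed. Some agents report truthfully, and the others learn as in Theorem 3. Utilities are additive in money and normalized to $[0,1]$ before the rotation's transfers.

**Corollary 1.** *Suppose every misreport of a learner is strictly worse than the truth for some reports of the other learners. Under the slowing rotation, and with no feedback, almost surely every learner's greedy report is eventually truthful forever.*

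*Proof.* Treat each truthful agent as having one action. Then DS holds, and Theorem 3 applies. ∎

The designer need not know who the learners are. The calendar is fixed in advance, so it reveals nothing about any report. This goes beyond the privacy of BM's menus without contradicting their theorem, which compares only policies that reveal all counterfactual outcomes.

The strictness condition is mild. In a single-item auction it can be ensured by replacing the auction, with arbitrarily small probability, with a uniformly random posted price for a random bidder.

## 7 Conclusion

Counterfactual information is not necessary to stop spontaneous coupling. A calendar of transfers that leaves every incentive unchanged is enough, and it also delivers equilibrium in generic potential games.

The results have limits. They concern stateless $\varepsilon$-greedy learners with small learning rates, and we have not computed the constants. Net transfers are small relative to the learning horizon, but gross transfers are comparable to payoffs. An owner could remove them from her algorithm's reward, just as she could ignore a menu. We do not cover all dominance-solvable games, which BM's feedback does. Finally, we prove no lower bound on $K$ or on the balances, so it is open whether the logarithm is needed.

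## References

Arslan, G. and S. Yüksel (2017): "Decentralized Q-Learning for Stochastic Teams and Games," *IEEE Transactions on Automatic Control*, 62.

Asker, J., C. Fershtman, and A. Pakes (2022): "Artificial Intelligence, Algorithm Design, and Pricing," *AEA Papers and Proceedings*, 112.

Banchio, M. and G. Mantegazza (2022): "Artificial Intelligence and Spontaneous Collusion," arXiv:2202.05946.

Banchio, M. and A. Skrzypacz (2022): "Artificial Intelligence and Auction Design," working paper.

Calvano, E., G. Calzolari, V. Denicolò, and S. Pastorello (2020): "Artificial Intelligence, Algorithmic Pricing, and Collusion," *American Economic Review*, 110.

Conjeaud, I., G. Abel, and A. Kalogeratos (2026): "Algorithmic Collusion under Asynchronous Price Updating," arXiv:2608.01406.

Dolgopolov, A. (2024): "Reinforcement Learning in a Prisoner's Dilemma," *Games and Economic Behavior*, 144.

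Karandikar, R., D. Mookherjee, D. Ray, and F. Vega-Redondo (1998): "Evolving Aspirations and Cooperation," *Journal of Economic Theory*, 80.

Leslie, D. and E. Collins (2005): "Individual Q-Learning in Normal Form Games," *SIAM Journal on Control and Optimization*, 44.

Marden, J., H. P. Young, G. Arslan, and J. Shamma (2009): "Payoff-Based Dynamics for Multiplayer Weakly Acyclic Games," *SIAM Journal on Control and Optimization*, 48.

Monderer, D. and L. Shapley (1996): "Potential Games," *Games and Economic Behavior*, 14.

Monderer, D. and M. Tennenholtz (2004): "k-Implementation," *Journal of Artificial Intelligence Research*, 21.

Sun, H., et al. (2022): "Exploit Reward Shifting in Value-Based Deep-RL," *NeurIPS*.

Xu, Z. and W. Zhao (2026): "Memoryless Algorithmic Collusion: Sure to Fail, Slow to Fall," arXiv:2409.01147.

Zames, G. and N. Shneydor (1976): "Dither in Nonlinear Systems," *IEEE Transactions on Automatic Control*, 21.

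Zhang, B. H., et al. (2023): "Steering No-Regret Learners to a Desired Equilibrium," arXiv:2306.05221.

## Appendix A

### A.1 Notation

Enlarge $B$ so that $B\ge NK/(1-\gamma_i)$ for all $i$. Rewards including transfers are at most $NK$ in absolute value, so (1) keeps every entry in $[-B,B]$.

Fix an agent with $n\ge2$ actions and drop her index. Put

$$\delta=\varepsilon/n,\qquad\rho=1-\varepsilon,\qquad M=\max_aQ_a,\qquad v=(1-\gamma)M,\qquad e=\varphi-v.$$

Let $p_a=\delta+\rho\mathbf 1\{G=a\}$ and $u_a(k)=u^i(a,G^{-i}(k))$. Writing $\Delta$ for a one-period increment, (1) becomes

$$\Delta Q_a=\alpha\big[p_a(u_a+e+M-Q_a)+\zeta_a\big].\tag{4}$$

The *noise sequences* are $\zeta_a(k)$ for each $a$, together with $\zeta_{G(k)}(k)$. They are uniformly bounded martingale differences. For $X=Q_b-Q_a$, equation (4) gives

$$\Delta X=\alpha\big[\delta(u_b-u_a-X)+\rho\mathbf 1_{\{G=b\}}(u_b+e)-\rho\mathbf 1_{\{G=a\}}(u_a+e)+\zeta_b-\zeta_a\big].\tag{5}$$

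Let $\mu\in(0,1]$ be the smallest positive gain from a unilateral deviation in $u$, with $\mu=1$ if there is none. By (2) we can fix $\kappa>0$ such that, for every agent,

$$\kappa\le\delta\mu/4,\qquad\rho(K-1-\kappa)>1.\tag{6}$$

Constants in $O(\cdot)$ do not depend on $\eta$, the learning rates, $L$ or $\ell$. We take $\eta$ small enough for the finitely many inequalities below. *Soon* means at all dates after the first $O(1/\underline\alpha)$ periods of the interval under discussion. By (3), entries move by $O(\eta)$ within a cycle.

An interval is *quiet* if every noise sequence of every agent sums to at most $\eta\ell$ in absolute value over each subinterval of at most $\ell$ periods. Its sum over any $m$ consecutive periods is then at most $\eta(m+\ell)$ in absolute value.

### A.2 Dynamics on a Quiet Interval

This subsection takes place inside a quiet interval. It is deterministic, and uses only (3), (4), and the boundedness of $Q$ and $\zeta$.

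**Lemma 1.** *(a) Soon $-\kappa\le v\le1+\kappa$.*

*(b) Let $S\subseteq A_i$ and $\bar u\ge0$. Consider consecutive cycles in each of which $G\in S$ in all but $2\ell$ periods, and the average of $\max_{a\in S}u_a$ is at most $\bar u$. Then soon $v\le\bar u+\kappa$.*

*Proof.* We start with (b). Let $\beta=4n/\kappa$ and $\psi=\beta^{-1}\log\sum_{a\in S}\exp(\beta Q_a)$. Since $G\in S$ at some date of each cycle, $M-\max_SQ=O(\eta)$. Hence

$$v-O(\eta)\le(1-\gamma)\psi\le v+\kappa/4.$$

Let $w_a=\partial\psi/\partial Q_a$, evaluated at the start of a cycle. These weights sum to one, and the gradient changes by $O(\eta)$ during the cycle. Whenever $G\in S$, the greedy action has the largest current weight. Therefore

$$\sum_{a\in S}w_ap_a=\lambda+O(\eta),\qquad\text{where }\lambda=\delta+\rho\max_aw_a\in[\delta,1].$$

The number $\lambda$ does not depend on which action is greedy. Also $p_a(M-Q_a)=\delta(M-Q_a)$, and $x\exp(-\beta x)\le1/\beta$ for $x\ge0$. So

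$$\sum_{a\in S}w_ap_a(M-Q_a)\le\delta n/\beta+O(\eta)=\delta\kappa/4+O(\eta).$$

Transfers sum to zero over the cycle. By (4), the change in $\psi$ over the cycle is thus at most

$$\alpha\Lambda\big[\lambda(\bar u-v)+\delta\kappa/4+O(\eta)\big].$$

If $(1-\gamma)\psi\ge\bar u+3\kappa/4$ at the start, this is at most $-\alpha\Lambda\delta\kappa/8$. Since $\psi$ is bounded and moves by $O(\eta)$ within a cycle, soon $(1-\gamma)\psi\le\bar u+3\kappa/4+O(\eta)$. This proves (b).

For (a), take $S=A_i$ and $\bar u=1$ to get the upper bound. The same computation bounds the change in $\psi$ below by $\alpha\Lambda[-\lambda v-O(\eta)]$. This is at least $\alpha\Lambda\delta\kappa/4$ when $(1-\gamma)\psi\le-\kappa/2$. So soon $v\ge-3\kappa/4-O(\eta)\ge-\kappa$. ∎

From now on, discard an initial segment so that (a) holds for all agents, and then one further turn. A window consists of $L-\ell$ *early periods*, which lie on the owner's plateau, then her ramp, and finally $\ell$ periods in which she receives $K$.

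**Lemma 2.** *An agent's greedy action is constant over every window that she does not own.*

*Proof.* Let the turn start at $k_0$, and take $\ell\le m\le L$. During the plateau she has $e\ge K-1-\kappa>0$. Let $a=G(k_0+m)$ and $b\ne a$. We claim that $Q_a-Q_b\ge c_0\alpha m$ at date $k_0+m$, for a constant $c_0\in(0,1]$.

We may assume that the difference is below $\alpha m$. Then $M-Q_a$ and $M-Q_b$ are $O(\eta)$ on $[k_0,k_0+m]$. Since $M(k+1)\ge Q_{G(k)}(k+1)$, equation (4) gives

$$\Delta M\ge\alpha\big[(\rho+\delta)e+\zeta_G\big],\qquad\Delta(Q_a+Q_b)\le\alpha\big[(\rho+2\delta)(1+e)+O(\eta)+\zeta_a+\zeta_b\big].$$

The quantity $2M-Q_a-Q_b$ is nonnegative at $k_0$, and equals $Q_a-Q_b$ at $k_0+m$. Summing, and using $\rho+2\delta\le1$, we get

$$Q_a-Q_b\ge\alpha m\big[\rho(K-1-\kappa)-1-O(\eta)\big].$$

The claim follows from (6).

For $L\le m\le L+2\ell$, the largest entry still leads by at least $c_0\alpha L-O(\alpha\ell)\ge c_0\alpha\ell$. So the lead is at least $c_0\alpha\ell$ throughout the window. Entries move by $O(\alpha)$ per period and $\ell\ge1/\eta$, so the greedy action cannot change. ∎

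In particular, the owner's payoffs $u_a$ are constant during her window.

**Lemma 3.** *Suppose $b$ is the owner's greedy action in some early period, and $u_a<u_b$. Then $a$ is not greedy at the end of the window.*

*Proof.* Put $X=Q_b-Q_a$ and $s=u_b+e$. If $X>\mu/2$ at some date of the window, then $X>0$ at its end. So assume $X\le\mu/2$ throughout.

Call a period *favorable* if both of the following hold:

- $s\ge0$ or $G\ne b$;
- $s\le\mu$ or $G\ne a$.

Since $u_a+e\le s-\mu$, both indicator terms in (5) contribute nonnegatively in such a period. A run of $m$ favorable periods therefore raises $X$ by at least

$$\alpha\big[\delta\mu m/2-2\eta(m+\ell)\big]\ge\alpha\big[\delta\mu m/4-2\eta\ell\big].\tag{7}$$

In early periods $s\le1-K+\kappa<0$. Along the ramp, $s$ rises by $2(N-1)K/\ell+O(\alpha)$ per period. This step lies in $(0,3NK/\ell)$, because $\alpha\le\eta^2/\ell$. From the last ramp period onward, $s\ge K-1-\kappa>1\ge\mu$. The window thus splits into three successive stretches.

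*First stretch: $s<0$.* At the date when $b$ is greedy, $X\ge0$. Every period with $X<0$ is favorable. Applying (7) after the last date with $X\ge0$, the stretch ends with $X\ge-O(\alpha)-2\alpha\eta\ell=-O(\alpha\eta\ell)$.

*Second stretch: $0\le s\le\mu$.* It has at least $\mu\ell/(4NK)$ periods, all favorable. By (7) it ends with $X>2\alpha\eta\ell$.

*Third stretch: $s>\mu$.* Every period with $X>0$ is favorable. By (7) and induction, $X$ stays positive to the end of the window. ∎

**Lemma 4.** *Under DS, soon the standing profile is $d$.*

*Proof.* Fix an agent and write $d$ for her dominant action. By Lemmas 2 and 3, once $d$ is her standing action it remains so. In windows that end before this happens, $d$ can be greedy only in the last $2\ell$ periods of those she owns.

Choose a smooth function $h$ with $0\le h'\le1$, such that $h'=0$ on $(-\infty,-\mu]$ and $h'=1$ on $[0,\infty)$. Define

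$$V=\sum_{a\ne d}h(Q_a-Q_d)-\frac\rho\delta\,Q_d.$$

Suppose $G\ne d$, so that $h'(Q_G-Q_d)=1$. By (4) and (5), apart from noise and an $O(\alpha)$ error, $\Delta V/\alpha$ equals

$$\delta\sum_{a\ne d}h'(Q_a-Q_d)\,(u_a-u_d+Q_d-Q_a)+\rho(u_G+e)-\rho(u_d+e+M-Q_d).$$

Each summand is nonpositive, because $h'(Q_a-Q_d)>0$ implies $Q_d-Q_a<\mu\le u_d-u_a$. In the remaining terms $e$ cancels, and their sum is at most $-\rho\mu$.

The gradient of $V$ changes by $O(\eta)$ within a cycle, so noise contributes $O(\alpha\eta\Lambda)$ per cycle. So do the at most $2\ell$ periods with $G=d$. Hence $V$ falls by at least $\alpha\Lambda\rho\mu/2$ per cycle until $d$ is standing. Since $V$ is bounded, this takes $O(1/\alpha)$ periods. ∎

Call a profile $b$ *regular* if no agent is indifferent in $u$ between $b^i$ and another action against $b^{-i}$. For a fixed agent, write $b$ for $b^i$ and $u_a^*=u^i(a,b^{-i})$.

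**Lemma 5.** *Suppose the standing profile equals a regular profile $b$ over a run of consecutive windows. Then soon the greedy profile is $b$ in all early periods of that run.*

*Proof.* Say that agent $i$ *strays* when $G^i\ne b^i$. By Lemma 2 she strays only in her own windows. By Lemma 3 and regularity, in early periods she strays only to actions $a$ with $u_a^*\le u_b^*-\mu$.

Suppose that, from some window on, nobody strays in more than $yL$ early periods of any window. This is true for $y=1$. We show that soon $y$ can be lowered by a fixed amount.

In $N$ consecutive windows, an agent's opponents stray in at most $(N-1)(yL+2\ell)$ periods. Apply Lemma 1(b) to these cycles, with $S=\{a:u_a^*\le u_b^*\}$. Soon

$$v\le u_b^*+\frac{N-1}N\,y+2\eta+\kappa.\tag{8}$$

Consider one of her windows, at least a cycle after (8) begins to hold, in which she strays early. Let $k_1$ be the first date at which she does so, and let $a=G(k_1)$. Let $m$ be the number of early periods from $k_1$ onward. She strays in at most $m$ early periods of this window.

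Let $k_0$ be the end of her previous window, so that $G=b$ on $[k_0,k_1)$. For $X=Q_b-Q_a$ we have $X(k_0)\ge0\ge X(k_1)$, and hence $X=O(\eta)$ in between. Summing (5) over $[k_0,k_1)$ gives

$$0\ge\delta\sum(u_b-u_a)+\rho\sum(u_b-v)+\rho\sum\varphi-O(\eta L).\tag{9}$$

The rest of the cycle that starts at $k_0$ consists of $m$ early periods and $2\ell$ others. Transfers over the whole cycle sum to zero, so

$$\sum\varphi=(N-1)Km+O(\eta L).$$

Next, $(N-1)L\le k_1-k_0\le\Lambda$. The bound on opponents' straying and (8) therefore give

$$\sum(u_b-u_a)\ge(N-1)L(\mu-2y)-O(\eta L),$$

$$\sum(u_b-v)\ge-(N-1)L(2y+2\kappa)-O(\eta L).$$

Substitute these into (9) and divide by $\rho(N-1)L$:

$$K\,\frac mL\le\Big(2+\frac{2\delta}\rho\Big)y+2\kappa-\frac{\delta\mu}\rho+O(\eta)\le Ky-\frac{\delta\mu}4.$$

The last step uses (6) and $2+2\delta/\rho\le1+1/\rho<K$. Thus $y$ can soon be replaced by $\max\{0,\;y-\mu\min_i\delta_i/(4K)\}$. A bounded number of repetitions gives $y=0$. ∎

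Given $b$, define for each agent

$$z=(1-\gamma)Q_b-u_b^*,\qquad z_a=Q_b-Q_a-(u_b^*-u_a^*)\quad(a\ne b).$$

The tables are *locked at $b$* if $b$ is an equilibrium and every agent has $|z|\le\delta\mu/8$ and $|z_a|\le\mu/4$ for all $a\ne b$.

**Lemma 6.** *(a) If the tables are locked at $b$ at the start of a quiet cycle, then $b$ is greedy throughout the cycle, and they are locked at $b$ at its end.*

*(b) There is a constant $T'$ with the following property. If the standing profile equals a regular profile $b$ for $T'/\underline\alpha$ periods, the tables are locked at $b$ from then until the end of the quiet interval.*

*Proof.* When the greedy profile is $b$, equation (4) reads

$$\Delta Q_b=\alpha\big[(\rho+\delta)(\varphi-z)+\zeta_b\big],\qquad\Delta Q_a=\alpha\big[\delta(\varphi-z+z_a)+\zeta_a\big].$$

Consider a quiet cycle in which the greedy profile is $b$ in all but $2N\ell$ periods. Put $\theta=\alpha\Lambda\le1$, and mark values at the end of the cycle with a prime. Then

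$$z'=\big(1-\theta(1-\gamma)(\rho+\delta)\big)z+O(\theta\eta),\qquad z_a'=(1-\theta\delta)z_a-\theta\rho z+O(\theta\eta).\tag{10}$$

The first recursion preserves $|z|\le\delta\mu/8$, and reaches this bound in $O(1/\theta)$ cycles. Once it holds, the second recursion preserves $|z_a|\le\mu/4$, and reaches this bound in $O(1/\theta)$ further cycles.

(a) Locked tables have $Q_b-Q_a\ge3\mu/4$, and entries move by $O(\eta)$ in a cycle. So $b$ stays greedy and (10) applies.

(b) By Lemma 5, soon (10) applies to every cycle, whatever its starting date. Hence soon both bounds hold at every date of the run. At a window endpoint $Q_b\ge Q_a$, so $u_b^*-u_a^*\ge-\mu/4$. Regularity and the definition of $\mu$ then force $u_b^*-u_a^*\ge\mu$. Thus $b$ is an equilibrium, and the tables are locked at $\Lambda$ consecutive dates. Part (a) extends this to all later dates of the quiet interval. ∎

**Lemma 7.** *Under DS or FI there is a constant $T$ such that, after the first $T/\underline\alpha$ periods of any quiet interval, the tables are locked at one equilibrium.*

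*Proof.* Under DS, the profile $d$ is regular, so Lemmas 4 and 6 apply.

Under FI, every profile is regular. By Lemmas 2 and 3, every change of the standing profile is a strict unilateral improvement. There are therefore fewer than $\prod_i|A_i|$ changes. Among $\prod_i|A_i|$ successive runs of windows, each of length between $T'/\underline\alpha$ and $T'/\underline\alpha+\Lambda$, one contains no change. Apply Lemma 6(b) to it. ∎

### A.3 Proofs of the Main Results

**Proof of Theorems 1 and 2.** Fix $\eta$ as above. Call period $k$ *bad* if some noise sequence, summed over $[k,k+m)$ for some $m\le\ell$, exceeds $\eta\ell/2$ in absolute value. An interval without bad periods is quiet.

The maximal Azuma–Hoeffding inequality states that, for martingale differences bounded by $Z$, the probability that one of the first $\ell$ partial sums exceeds $x$ in absolute value is at most $2\exp(-x^2/(2\ell Z^2))$. So, conditional on the past, a period is bad with probability at most $q=c_1e^{-c_2\ell}$, for suitable constants.

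By a union bound, the first $H$ periods are quiet with probability at least $1-Hq$. Theorem 1 follows from Lemmas 1–3, taking $b$ in Lemma 3 to be the owner's initial greedy action. Part 1 of Theorem 2 follows from Lemma 7.

For part 2, note that whether $k$ is bad is known at date $k+\ell$. Apply the strong law for bounded martingale differences to each residue class modulo $\ell$. It shows that bad periods have upper density at most $q$, almost surely. By Lemma 7, any sufficiently late date whose greedy profile is not an equilibrium has a bad period among the preceding $\lceil T/\underline\alpha\rceil$. Such dates have upper density at most $q\lceil T/\underline\alpha\rceil$. Enlarging $c_1$ completes the proof. ∎

**Proof of Theorem 3.** Equation (4) holds with $\alpha_i(k)$ in place of $\alpha_i$. Define bad periods as above, using the value of $\ell$ for the current stage. Stage $m$ has $O(m^32^m)$ periods, each bad with probability at most $c_1e^{-c_2m^2}$. By the Borel–Cantelli lemma, almost surely only finitely many periods are bad.

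Take a late stage, ending at date $k$. Its length is at least a constant multiple of $k$. Let $I$ consist of its last $\lceil2T/\min_i\alpha_i(k)\rceil$ periods. Since every $\omega_i<1$, we have $|I|=o(k)$. Thus $I$ lies inside the stage, and each learning rate varies on $I$ by a factor $1+o(1)$.

Replace the learning rates on $I$ by their values at $k$, and absorb the difference into $\zeta$. This changes each noise term by $o(1)$, so $I$ is quiet for the constant-rate recursion (4). Condition (3) also holds in every late stage. By Lemma 7, the tables are locked at an equilibrium $b$ at date $k$.

The remaining time is a succession of complete cycles, each within a single stage. By the same replacement, each is quiet and satisfies (3). Lemma 6(a) and induction show that $b$ remains the greedy profile forever. ∎

**Proof of Proposition 1.** Here $\delta=\varepsilon/2$, and

$$u(C,C)=2g-\delta g,\quad u(D,C)=2+g-\delta g,\quad u(C,D)=g+\delta g,\quad u(D,D)=2+\delta g.$$

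The symmetric fluid system is (4) in continuous time, without noise, and with both players sharing a greedy action. Put $X=Q_C-Q_D$. A Filippov solution satisfies, almost everywhere,

$$\dot X=\alpha\big[\tau f+(1-\tau)(W-f)-\delta X\big].$$

Here $\tau\in[0,1]$ is the local time of cooperation, equal to $1$ if $X>0$ and to $0$ if $X<0$. The function

$$f(t)=(1-\delta)u(C,C)-\delta u(D,C)+\rho\, e(t)$$

is continuous. The constant $W=g(1-\varepsilon)^2-(2-g)$ is positive, because $\varepsilon<\underline\varepsilon(g)$.

Let $t_0\in(0,\infty]$ be the first time at which $X=0$ and $f\ge W/2$. Near any earlier zero of $X$ we have $W-f>0$, so $\dot X>0$ wherever $X<0$. Hence $X\ge0$ before $t_0$.

Suppose $t_0$ is finite, and choose an interval $J=(t_1,t_0)$ on which $f>0$. If $X>0$ somewhere in $J$, then $\dot X\ge-\alpha\delta X$ keeps it positive through $t_0$, which is impossible. So $X=0$ on $J$, and the definition of $t_0$ gives $0<f<W/2$ there. But then $\dot X>0$ almost everywhere on $J$, a contradiction.

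Thus $t_0=\infty$, and $X\ge0$ at all times. At almost every time with $X=0$ we have $\dot X=0$ and $f<W/2$. This gives $\tau=(W-f)/(W-2f)>1/2$. ∎
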